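\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\ep}{\varepsilon}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\pa}{\mathrm{par}}
\newcommand{\tp}{\mathrm{pr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\dyad}[2]{|#1\rangle\langle #2|}
\newcommand{\pr}[1]{\dyad{#1}{#1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Direct error exponents for discriminating a quantum channel from a replacer channel: a sharp bound on the advantage of adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider testing a finite-dimensional quantum channel against the alternative that it is a replacer channel, whose output does not depend on its input. Cooney, Mosonyi and Wilde proved that adaptive and tensor-power strategies have the same Stein exponent and strong converse exponent in this problem. They left open the direct domain, where both errors decay exponentially. We extend their Stein's lemma to this domain: if the Type~I error exponent must exceed $e$, then adaptive strategies improve on the best tensor-power Type~II exponent by at most $e$. For every $e>0$ this is the best bound valid for all channels, even if tensor-power strategies are replaced by arbitrary entangled non-adaptive ones. Channels from a qubit to a qutrit with two Kraus operators come arbitrarily close to it, whereas for channels with one Kraus operator adaptivity gains nothing. In symmetric testing against a replacer channel, adaptivity can at most double the error exponent, and the factor two is optimal. The converse behind these results is a single-letter expression in the sandwiched R\'enyi relative entropies of order $\alpha\in[1/2,1)$. It extends to an unknown replacer channel, and it bounds the rate of quantum-feedback-assisted codes with a given error exponent.
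\end{abstract}

\section{Introduction}

In binary quantum hypothesis testing, one measures $n$ systems in order to choose between a null hypothesis $\rho^{\otimes n}$ and an alternative $\tau^{\otimes n}$. A test $0\le Q_n\le I$ has Type~I and Type~II errors
\begin{equation}\label{eq:errors}
a_n\equiv\Tr\{(I-Q_n)\rho^{\otimes n}\},\qquad b_n\equiv\Tr\{Q_n\tau^{\otimes n}\}.
\end{equation}
By the quantum Stein's lemma \cite{HP,ON}, the best exponent of $b_n$ under a constant bound on $a_n$ is the relative entropy $D(\rho\|\tau)$. In the direct domain, one requires $a_n$ to decay with an exponent larger than some $e\ge0$. The quantum Hoeffding bound \cite{H07,N06,ANSV} then gives the best exponent of $b_n$ as
\begin{equation}
\sup_{0<\alpha<1}\Big\{D_\alpha(\rho\|\tau)-\frac{\alpha}{1-\alpha}\,e\Big\},
\end{equation}
where $D_\alpha$ is the Petz R\'enyi relative entropy. Throughout, all systems are finite-dimensional and $\log$ has base two.

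When the hypotheses are memoryless channels from $A$ to $B$, the discriminator also chooses the inputs. We compare three nested classes of strategies. A \emph{tensor-power} strategy ($\tp$) uses the input $\psi_{RA}^{\otimes n}$ for a fixed state $\psi_{RA}$, where $R$ is a reference system. A \emph{parallel} strategy ($\pa$) uses any state on $RA^n$. An \emph{adaptive} strategy ($\ad$) calls the channel $n$ times in succession, and between calls applies arbitrary channels to the latest output and a quantum memory. Each ends with a binary test, which defines $a_n$ and $b_n$ as in \eqref{eq:errors}. For $\mathrm{x}\in\{\tp,\pa,\ad\}$ and $e\ge0$, let
\begin{align}
r^{\mathrm x}(e)&\equiv\sup\Big\{\limsup_{n\to\infty}-\frac1n\log b_n:\ \liminf_{n\to\infty}-\frac1n\log a_n>e\Big\},\label{eq:rdef}\\
\xi^{\mathrm x}&\equiv\sup\Big\{\limsup_{n\to\infty}-\frac1n\log (a_n+b_n)\Big\},
\end{align}
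where the suprema are over sequences of strategies in the class $\mathrm x$. The second quantity is the symmetric, or Chernoff, exponent.

Cooney, Mosonyi and Wilde \cite{CMW} took the null hypothesis to be an arbitrary channel $\N$ and the alternative to be a replacer channel $\R_\sigma(X)\equiv\Tr\{X\}\sigma$. They showed that tensor-power strategies attain the adaptive Stein exponent, which is the channel relative entropy $D(\N\|\R_\sigma)$, and also the adaptive strong converse exponent. They asked whether tensor-power strategies remain optimal in the direct domain, and whether adaptivity can be dispensed with in symmetric testing.

Both of their theorems now have regularized versions for arbitrary pairs of channels. The chain rule of \cite{FFRS} gives the adaptive Stein exponent for vanishing Type~I error, and the strong converse exponent was found in \cite{FF}. The exponential strong converse at the Stein rate was established recently \cite{GJL,WY,SS}, including for testers without a definite causal order \cite{ZW}. These results do not determine the trade-off between two exponentially small errors.

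Less is known about that trade-off. Adaptivity does not improve the Hoeffding or Chernoff exponents of classical channels \cite{H09}, of classical-quantum channels \cite{SHW}, or of certain pairs of idempotent channels \cite{SB}. For general pairs it can turn a finite exponent into an infinite one \cite{HHLW,SHW,VN}; neither channel in those examples is a replacer. General converse bounds use the amortized fidelity \cite{WBHK} or the geometric R\'enyi relative entropy \cite{KW}. Two recent entropic results are close to our setting. Li and Xu \cite{LX} proved that the sandwiched R\'enyi information of a channel is additive for $\alpha\in[1/2,1)$, through the multiplicativity of a completely bounded quasi-norm. Cheng and Berta \cite{CB} showed that the Petz version is not additive, and bounded its regularization at order $\alpha$ by the sandwiched quantity of order $1/(2-\alpha)$. The same change of order occurs in our converse. A bound on R\'enyi divergences does not by itself give a Hoeffding-type converse, however, because the final states of a general strategy are not tensor powers.

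In this paper we answer both questions of \cite{CMW}, and determine exactly how large the advantage of adaptivity against a replacer channel can be. Section~\ref{sec:summary} states the results. Sections~\ref{sec:renyi} and~\ref{sec:converse} prove the converse, Section~\ref{sec:example} proves that it is sharp, and Section~\ref{sec:feedback} treats composite alternatives and feedback-assisted communication.

\section{Summary of results}\label{sec:summary}

\subsection{Stein's lemma with an exponentially small Type I error}

Let $D_\alpha(\N\|\R_\sigma)$ and $\wt D_\alpha(\N\|\R_\sigma)$ be the single-use Petz and sandwiched channel divergences, whose definitions are recalled in Section~\ref{sec:renyi}. Put
\begin{align}
h(e)&\equiv\sup_{0<\alpha<1}\Big\{D_\alpha(\N\|\R_\sigma)-\frac{\alpha}{1-\alpha}\,e\Big\},\label{eq:h}\\
\wt h(e)&\equiv\sup_{1/2\le\alpha<1}\Big\{\wt D_\alpha(\N\|\R_\sigma)-\frac{\alpha}{1-\alpha}\,e\Big\}.\label{eq:ht}
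\end{align}

\begin{theorem}\label{thm:main}
Let the null hypothesis be any channel $\N$ from $A$ to $B$, and let the alternative be $\R_\sigma$ for any state $\sigma$ on $B$. For every $e\ge0$,
\begin{equation}\label{eq:main}
h(e)\le r^{\tp}(e)\le r^{\pa}(e)\le r^{\ad}(e)\le \wt h(e)+e\le h(e)+e .
\end{equation}
If $\N$ is an isometric channel, then $r^{\tp}(e)=r^{\ad}(e)=h(e)=\wt h(e)+e$.
\end{theorem}

At $e=0$, every term in \eqref{eq:main} equals $D(\N\|\R_\sigma)$, the Stein exponent of \cite{CMW}. For $e>0$, the theorem locates the adaptive exponent in a single-letter interval of length at most $e$. In particular, whenever $h(e)=D(\N\|\R_\sigma)-c\sqrt e+o(\sqrt e)$ as $e\searrow0$, the adaptive exponent has the same expansion.

\subsection{The largest advantage of adaptive strategies}

Let $u,s,w\in(0,1)$ satisfy $u+w\le1$, and let $\ket\chi\equiv\sqrt{1-w}\,\ket1+\sqrt w\,\ket2$. Consider the channel $\N$ from a qubit to a qutrit with Kraus operators
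\begin{equation}\label{eq:kraus}
K_0\equiv\sqrt u\,\pr0+\dyad{\chi}{1},\qquad K_1\equiv\sqrt{1-u}\,\dyad20,
\end{equation}
together with the state
\begin{equation}\label{eq:sigma}
\sigma\equiv s\pr0+(1-s)\pr1 .
\end{equation}

\begin{theorem}\label{thm:sharp}
For the pair \eqref{eq:kraus}--\eqref{eq:sigma} and every $e\ge\log(1/u)$,
\begin{align}
r^{\ad}(e)=\wt h(e)+e&=\log\Big(\frac1{us}+\frac1{(1-w)(1-s)}\Big),\label{eq:exad}\\
r^{\pa}(e)&\le\log\Big(\frac1{(1-w)s}+\frac1{u(1-s)}\Big).\label{eq:expar}
\end{align}
Moreover, for every $e>0$,
\begin{equation}\label{eq:sup}
\sup_{\N,\sigma}\big\{r^{\ad}(e)-r^{\pa}(e)\big\}=\sup_{\N,\sigma}\big\{r^{\ad}(e)-r^{\tp}(e)\big\}=e,
\end{equation}
where the suprema are over all channels $\N$ and all positive definite states $\sigma$. They are unchanged if $\N$ is restricted to the form \eqref{eq:kraus}.
\end{theorem}

For instance, take $u=s=w=1/4$ and require $b_n\le2^{-nr}$ with $\log(32/3)<r<\log(160/9)$. Proposition~\ref{prop:example} shows that an adaptive strategy then has $a_n=0$ for all large $n$, while parallel strategies have Type~I exponent at most $2$. Thus the channel Hoeffding formula left open in \cite{CMW} is false for adaptive strategies.

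\subsection{Symmetric hypothesis testing}

\begin{theorem}\label{thm:chernoff}
For every channel $\N$ and every replacer channel $\R_\sigma$,
\begin{equation}\label{eq:chernoff}
\xi^{\tp}\le\xi^{\pa}\le\xi^{\ad}\le\wt D_{1/2}(\N\|\R_\sigma)\le2\,\xi^{\tp}.
\end{equation}
For the pair \eqref{eq:kraus}--\eqref{eq:sigma} with $u=s=w<1/2$,
\begin{equation}\label{eq:exchernoff}
\xi^{\ad}=\log\Big(\frac1{u^2}+\frac1{(1-u)^2}\Big)>\log\frac2{u(1-u)}\ge\xi^{\pa},
\end{equation}
and $\xi^{\ad}/\xi^{\pa}\to2$ as $u\to0$.
\end{theorem}

Symmetric testing against a replacer channel is the usual model of quantum illumination \cite{CMW}. Theorem~\ref{thm:chernoff} applies to its finite-dimensional versions. It does not decide whether adaptivity helps for the bosonic channels used in that application.

\subsection{Composite alternatives and quantum-feedback-assisted communication}

Suppose now that, under the alternative, the $k$th use discards its input and returns the $k$th subsystem of an unknown state on $B^n$. Define $r_*^{\mathrm x}(e)$ as in \eqref{eq:rdef}, with $b_n$ maximized over this state. Define $h_*$ and $\wt h_*$ as in \eqref{eq:h}--\eqref{eq:ht}, with the channel R\'enyi informations $I_\alpha(\N)$ and $\wt I_\alpha(\N)$ in place of the divergences.

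\begin{theorem}\label{thm:feedback}
For every channel $\N$ and every $e\ge0$,
\begin{equation}\label{eq:composite}
h_*(e)\le r_*^{\tp}(e)\le r_*^{\ad}(e)\le\wt h_*(e)+e\le h_*(e)+e .
\end{equation}
Consider also a sequence of codes that send one of $M_n$ classical messages with $n$ uses of $\N$, assisted by entanglement and noiseless quantum feedback. If their average error probabilities $a_n$ satisfy $\liminf_n-\frac1n\log a_n>e$, then
\begin{equation}\label{eq:feedback}
\limsup_{n\to\infty}\frac1n\log M_n\le\wt h_*(e)+e=\sup_{1/2\le\alpha<1}\Big\{\wt I_\alpha(\N)-\frac{2\alpha-1}{1-\alpha}\,e\Big\}.
\end{equation}
\end{theorem}

The last bound is a direct-domain counterpart of the strong converse for feedback-assisted communication in \cite{CMW}.

\section{R\'enyi relative entropies}\label{sec:renyi}

Powers of positive operators, including complex powers, are taken on the support. Identity operators are often omitted. For states $\rho,\tau$ and $\alpha\in(0,1)$, the Petz \cite{P86} and sandwiched \cite{MDSFT,WWY} R\'enyi relative entropies are
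\begin{equation}
D_\alpha(\rho\|\tau)\equiv\frac{\log\Tr\{\rho^\alpha\tau^{1-\alpha}\}}{\alpha-1},\qquad
\wt D_\alpha(\rho\|\tau)\equiv\frac{\log\Tr\big\{\big(\tau^{\frac{1-\alpha}{2\alpha}}\rho\,\tau^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\big\}}{\alpha-1}.
\end{equation}
They satisfy $\wt D_\alpha\le D_\alpha$ \cite{DL}. The channel quantities are
\begin{equation}
D_\alpha(\N\|\R_\sigma)\equiv\sup_{\psi_{RA}}D_\alpha(\N(\psi_{RA})\|\psi_R\otimes\sigma),\qquad
I_\alpha(\N)\equiv\sup_{\psi_{RA}}\inf_\sigma D_\alpha(\N(\psi_{RA})\|\psi_R\otimes\sigma),
\end{equation}
and likewise with tildes. We use two facts from \cite[Lemmas 7 and 11]{CMW}, both for $\alpha\in[1/2,1)$. First, the supremum defining $\wt D_\alpha(\N\|\R_\sigma)$ may be restricted to pure states with $R\cong A$. Second,
\begin{equation}\label{eq:radius}
\wt I_\alpha(\N)=\inf_\sigma\wt D_\alpha(\N\|\R_\sigma).
\end{equation}

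Whenever $\gamma$ and $\alpha$ occur together, they are related by
\begin{equation}
\gamma=\frac{1-\alpha}{\alpha}\in(0,1],\qquad \alpha=\frac1{1+\gamma}\in[1/2,1).
\end{equation}
Fix a Stinespring isometry $V:A\to B\otimes E$ of $\N$, and let $d\equiv d_Ad_Bd_E$ be the product of the three dimensions. For a state $\omega$ on $A$, define the positive operator
\begin{equation}
Y(\omega)\equiv\Tr_B\{\sigma^{\gamma/2}V\omega^{1+\gamma}V^*\sigma^{\gamma/2}\}
\end{equation}
on $E$. Let $\ket\Gamma\equiv\sum_i\ket i_R\ket i_A$. Up to a unitary on $R$, a pure input has the form $\ket\psi=\omega_A^{1/2}\ket\Gamma$, and then
\[
(\psi_R\otimes\sigma)^{\gamma/2}V\ket\psi=\sigma^{\gamma/2}V\omega^{(1+\gamma)/2}\ket\Gamma .
\]
The marginal of this vector on $RB$ is the operator in the definition of $\wt D_\alpha$, and its marginal on $E$ is $Y(\omega)$. The two marginals have the same non-zero eigenvalues, so
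\begin{equation}\label{eq:env}
2^{-\gamma\wt D_\alpha(\N\|\R_\sigma)}=\min_\omega\big(\Tr Y(\omega)^\alpha\big)^{1/\alpha}.
\end{equation}

We need two standard lemmas, whose proofs are in Appendix~\ref{app}.

\begin{lemma}\label{lem:holder}
Let $X$ be positive definite.
\begin{enumerate}
\item For every positive definite state $\eta$, $\Tr\{X\eta^{-\gamma}\}\ge(\Tr X^\alpha)^{1/\alpha}$, with equality if and only if $\eta\propto X^\alpha$. The inequality also holds for $X\ge0$.
\item For every state $\omega$, $\Tr\{X\omega^{1+\gamma}\}\ge(\Tr X^{-1/\gamma})^{-\gamma}$, with equality if and only if $\omega\propto X^{-1/\gamma}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:dom}
Let $M:A\to B\otimes E$ satisfy $\Tr_B\{MM^*\}\le cI_E$, and let $L=\sigma^{1/2}M$. Then
\[
\Tr_E\{LZ_{RA}L^*\}\le c\,Z_R\otimes\sigma
\]
for every system $R$ and every $Z_{RA}\ge0$.
\end{lemma}

Call $\sigma$ \emph{$\mu$-regular} if its non-zero eigenvalues are at least $\mu$ and $V^*\sigma V\ge\mu I_A$. The next lemma contains everything we need to know about a single channel use. The use of complex powers follows the interpolation approach to $\wt D_\alpha$ in \cite{Beigi}. A condition like \eqref{eq:L1}, which preserves an overlap through adaptive operations, was used by Yu and Zhou \cite{YZ}.

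\begin{lemma}\label{lem:family}
Let $\mu,\gamma_0,\delta\in(0,1)$. There is a constant $\Lambda<\infty$ with the following property. For every $\gamma\in[\gamma_0,1]$ and every $\mu$-regular state $\sigma$, there are numbers $p,q>0$ and operators
\[
L(z)=\sum_{\ell\in F}2^{\ell z}L_\ell:A\to B\otimes E,\qquad z\in\mathbb C,
\]
where $F\subset[-\Lambda,\Lambda]$ has at most $d$ elements, such that
\begin{equation}\label{eq:pq}
-\log p\le\gamma\wt D_\alpha(\N\|\R_\sigma),\qquad 0\le\log(q/p)\le\delta,
\end{equation}
and, for all real $t$ and all $Z_{RA}\ge0$,
\begin{align}
V^*L(\gamma)&=pI_A,\label{eq:L1}\\
L(it)^*L(it)&=pI_A,\label{eq:L2}\\
\Tr_E\{L(1+it)Z_{RA}L(1+it)^*\}&\le q\,Z_R\otimes\sigma.\label{eq:L3}
\end{align}
\end{lemma}

\begin{proof}
Choose $\nu\in(0,\mu/d_A]$ so small that $2\log(1+d_E\sqrt{\nu d_A/\mu})\le\delta$. Minimize
\[
\Tr\{(Y(\omega)+\nu I)\eta^{-\gamma}\}
\]
over states $\omega$ on $A$ and positive definite states $\eta$ on $E$. The function is continuous and is at least $\nu\Tr\eta^{-\gamma}$, so the minimum is attained. Let $(\omega,\eta)$ be a minimizer, let $q$ be the minimum, and put
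\[
Y\equiv Y(\omega),\qquad X\equiv V^*(\sigma^\gamma\otimes\eta^{-\gamma})V,\qquad p\equiv\Tr\{Y\eta^{-\gamma}\}=\Tr\{X\omega^{1+\gamma}\}.
\]
Since $\sigma^\gamma\ge\sigma$ and $\eta^{-\gamma}\ge I$, we have $X\ge\mu I$. Each of $\omega$ and $\eta$ is optimal when the other is fixed. The equality conditions in Lemma~\ref{lem:holder} therefore give
\begin{equation}\label{eq:stationary}
X=p\,\omega^{-\gamma},\qquad Y+\nu I=q\,\eta^{1+\gamma},
\end{equation}
with $\omega$ positive definite.

By Lemma~\ref{lem:holder}, $p\ge(\Tr Y^\alpha)^{1/\alpha}$. With \eqref{eq:env}, this proves the first part of \eqref{eq:pq}. Also $q\ge p\ge\mu\Tr\omega^2\ge\mu/d_A$, and
\[
q^\alpha=\Tr(Y+\nu I)^\alpha\le\Tr Y^\alpha+d_E\nu^\alpha\le p^\alpha+d_E\nu^\alpha .
\]
As $\nu/p\le\nu d_A/\mu\le1$ and $\alpha\ge1/2$, we get $q/p\le(1+d_E\sqrt{\nu d_A/\mu})^2$. This proves the second part.

Now define
\begin{equation}
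L(z)\equiv\big(\sigma^{(\gamma+z)/2}\otimes\eta^{-(\gamma+z)/2}\big)\,V\,\omega^{(\gamma+z)/2}.
\end{equation}
By \eqref{eq:stationary},
\[
V^*L(\gamma)=X\omega^\gamma=pI,\qquad L(it)^*L(it)=\omega^{(\gamma-it)/2}X\omega^{(\gamma+it)/2}=pI .
\]
Next, $L(1+it)=\sigma^{1/2}M$ with $M=(\sigma^{(\gamma+it)/2}\otimes\eta^{-(1+\gamma+it)/2})V\omega^{(1+\gamma+it)/2}$. The partial trace over $B$ is cyclic for operators on $B$, so
\[
\Tr_B\{MM^*\}=\eta^{-(1+\gamma+it)/2}\,Y\,\eta^{-(1+\gamma-it)/2}\le qI,
\]
again by \eqref{eq:stationary}. Lemma~\ref{lem:dom} yields \eqref{eq:L3}.

Spectral decomposition puts $L(z)$ in the stated form. The elements of $F$ are the numbers $\frac12\log(\sigma_i\omega_k/\eta_j)$ formed from the non-zero eigenvalues of the three states, so it remains to bound these eigenvalues from below. Using $I/d_E$ in the minimization and $\Tr Y\le1$ gives $q\le d_E(1+\nu d_E)\le2d_E^2$. Hence $\eta\ge\eta^{1+\gamma}\ge c_0I$ with $c_0\equiv\nu/(2d_E^2)$. Then $X\le c_0^{-\gamma}I$, and so
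\[
\omega=(pX^{-1})^{1/\gamma}\ge c_0(\mu/d_A)^{1/\gamma_0}I .
\]
The non-zero eigenvalues of $\sigma$ are at least $\mu$. None of these bounds depends on $\gamma$ or $\sigma$.
\end{proof}

\section{The converse theorem in the direct domain}\label{sec:converse}

We divide the channel uses into blocks and apply Lemma~\ref{lem:family} with a different R\'enyi order in each block. Varying the order across subblocks is a feature of Augustin's approach to the classical sphere-packing bound with feedback, completed by Nakibo\u glu \cite{Nak}. Our rule for choosing the order is an instance of Blackwell's approachability argument \cite{Bla}.

\subsection{A block of adaptive channel uses}

Fix an adaptive strategy. We may purify its initial state and dilate its operations, keeping the extra systems untouched in the memory. It is then described by isometries $U_k:W_{k-1}\to R_k\otimes A_k$, where $W_0=\mathbb C$ and $W_k=R_k\otimes B_k$, and by a test $Q$ on $W_n$. We allow the alternative to output a different state $\sigma_k$ at each use. Starting from $v_0=1$ and $\tau_0=1$, put
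\begin{equation}
v_k\equiv VU_kv_{k-1}\in W_k\otimes E^{\otimes k},\qquad
\tau_k\equiv\Tr_{A_k}\{U_k\tau_{k-1}U_k^*\}\otimes\sigma_k .
\end{equation}
The errors are $a_n=\langle v_n|(I-Q)|v_n\rangle$ and $b_n=\Tr\{Q\tau_n\}$.

Given $\sigma_1,\dots,\sigma_k$, call $(x,y)\in\mathbb R^2$ \emph{admissible at time $k$} if some vector $\varphi\in W_k\otimes E^{\otimes k}$ satisfies
\begin{equation}\label{eq:adm}
\langle v_k|\varphi\rangle=1,\qquad\|\varphi\|^2\le2^x,\qquad\Tr_{E^k}\pr\varphi\le2^y\tau_k .
\end{equation}
The pair $(0,0)$ is admissible at time $0$. Every admissible pair has $y\ge0$, since $1\le\|\varphi\|^2\le2^y$. If $(x,y)$ is admissible at time $n$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:test}
1\le|\langle v_n|(I-Q)|\varphi\rangle|+|\langle v_n|Q|\varphi\rangle|\le\sqrt{2^xa_n}+\sqrt{2^yb_n}.
\end{equation}

\begin{lemma}\label{lem:block}
Let $\mu,\gamma_0,\delta,\Lambda,\gamma,\sigma$ be as in Lemma~\ref{lem:family}. Suppose that $(x,y)$ is admissible at time $k$, that $k+m\le n$, and that $\sigma_{k+1}=\dots=\sigma_{k+m}=\sigma$. Then some pair $(x+\Delta x,y+\Delta y)$ is admissible at time $k+m$, with
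\begin{align}
(1-\gamma)\Delta x+\gamma\Delta y&\le m\big(\gamma\wt D_\alpha(\N\|\R_\sigma)+\delta\big)+2d\log(m+1),\label{eq:drift}\\
|\Delta x-\Delta y|&\le m(2\Lambda+\delta).\label{eq:step}
\end{align}
\end{lemma}

\begin{proof}
Let $\varphi$ satisfy \eqref{eq:adm}. Run the next $m$ rounds on $\varphi$ with $L(z)$ in place of $V$:
\[
\varphi(z)\equiv L(z)U_{k+m}\cdots L(z)U_{k+1}\,\varphi .
\]
The $U_j$ are isometries that do not act on the environments. Applying \eqref{eq:L1}--\eqref{eq:L3} once in each round therefore gives, for real $t$,
\begin{equation}\label{eq:three}
\langle v_{k+m}|\varphi(\gamma)\rangle=p^m,\quad
\|\varphi(it)\|^2\le p^m2^x,\quad
\Tr_{E^{k+m}}\pr{\varphi(1+it)}\le q^m2^y\tau_{k+m}.
\end{equation}

Collect terms to write $\varphi(z)=\sum_\ell2^{\ell z}\varphi_\ell$, where $\ell$ runs over the distinct sums of $m$ elements of $F$. There are at most $N\equiv(m+1)^d$ such sums, and each has $|\ell|\le m\Lambda$. For $c\in\{0,1\}$,
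\[
2^{c\ell}\varphi_\ell=\lim_{T\to\infty}\frac1{2T}\int_{-T}^T2^{-i\ell t}\varphi(c+it)\,dt .
\]
For any $\tau\ge0$, the set of vectors $\phi$ with $\Tr_{E^{k+m}}\pr\phi\le\tau$ is closed, convex and invariant under phases. Indeed, it is defined by the inequalities $\|(\langle f|\otimes I)\phi\|^2\le\langle f|\tau|f\rangle$ for $f\in W_{k+m}$. Norm balls have the same three properties. Hence \eqref{eq:three} implies, for every $\ell$,
\[
\|\varphi_\ell\|^2\le p^m2^x,\qquad\Tr_{E^{k+m}}\pr{\varphi_\ell}\le2^{-2\ell}q^m2^y\tau_{k+m}.
\]

By the first relation in \eqref{eq:three}, some $\ell$ satisfies $|\langle v_{k+m}|\varphi_\ell\rangle|\ge2^{-\gamma\ell}p^m/N$. The vector $\varphi_\ell/\langle v_{k+m}|\varphi_\ell\rangle$ then shows admissibility with
\begin{align*}
\Delta x&=-m\log p+2\gamma\ell+2\log N,\\
\Delta y&=-m\log p+m\log(q/p)-2(1-\gamma)\ell+2\log N .
\end{align*}
These increments satisfy
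\[
(1-\gamma)\Delta x+\gamma\Delta y=-m\log p+\gamma m\log(q/p)+2\log N,\qquad
\Delta x-\Delta y=2\ell-m\log(q/p).
\]
Both claims now follow from \eqref{eq:pq}.
\end{proof}

\subsection{Choosing the R\'enyi order}

Lemma~\ref{lem:block} controls one linear combination of $x$ and $y$. We control both coordinates by choosing $\gamma$ according to their current values.

\begin{proposition}\label{prop:converse}
Let $e,r\ge0$ and $\mu\in(0,1)$. Suppose that for each $\gamma\in(0,1]$ there is a $\mu$-regular state $\sigma^{(\gamma)}$ with
\begin{equation}\label{eq:hyp}
\gamma\wt D_\alpha(\N\|\R_{\sigma^{(\gamma)}})\le(1-\gamma)e+\gamma r .
\end{equation}
Then for every $\zeta>0$ there is an $n_0$ such that the following holds. For every adaptive strategy with $n\ge n_0$ uses, one can choose $\sigma_1,\dots,\sigma_n$ among the states $\sigma^{(\gamma)}$ so that
\begin{equation}\label{eq:conv}
1\le\sqrt{2^{n(e+\zeta)}a_n}+\sqrt{2^{n(r+\zeta)}b_n}.
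\end{equation}
\end{proposition}

\begin{proof}
Choose $\gamma_0,\delta\in(0,1)$ with $(3\delta+\gamma_0r)/(1-\gamma_0)\le\zeta/2$. Let $\Lambda$ be given by Lemma~\ref{lem:family}, and choose an integer $m\ge1$ with
\begin{equation}\label{eq:m}
2d\log(m+1)+\tfrac18(2\Lambda+\delta+|e-r|)^2\le m\delta .
\end{equation}
The function $G(t)\equiv(1-\gamma_0)\,m^2\ln\big(1+\exp(t/m^2)\big)$ satisfies
\begin{equation}\label{eq:G}
0<G'<1-\gamma_0,\qquad G''\le\frac1{4m^2},\qquad G(0)\le m^2,\qquad G(t)\ge(1-\gamma_0)\max\{t,0\}.
\end{equation}

Suppose first that $n=Jm$. We construct pairs $(x_j,y_j)$ admissible at time $jm$, starting from $(0,0)$. Given the $j$th pair, put
\[
t_j\equiv(x_j-jme)-(y_j-jmr),\qquad\Psi_j\equiv y_j-jmr+G(t_j).
\]
Set $\gamma=1-G'(t_j)\in(\gamma_0,1)$, use $\sigma^{(\gamma)}$ in the next $m$ rounds, and obtain $(x_{j+1},y_{j+1})$ from Lemma~\ref{lem:block}. These choices depend only on the description of the strategy. By \eqref{eq:step}, $|t_{j+1}-t_j|\le m(2\Lambda+\delta+|e-r|)$. Taylor's theorem, followed by \eqref{eq:drift}, \eqref{eq:hyp} and \eqref{eq:m}, gives
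\[
\Psi_{j+1}-\Psi_j\le(1-\gamma)(\Delta x-me)+\gamma(\Delta y-mr)+\tfrac18(2\Lambda+\delta+|e-r|)^2\le2m\delta .
\]
Thus $\Psi_J\le m^2+2n\delta\le3n\delta$ once $n\ge m^2/\delta$. The last inequality in \eqref{eq:G} yields both
\[
y_J-nr\le3n\delta\qquad\text{and}\qquad(1-\gamma_0)(x_J-ne)+\gamma_0(y_J-nr)\le3n\delta .
\]
Since $y_J\ge0$, we conclude that $x_J\le n(e+\zeta/2)$ and $y_J\le n(r+\zeta/2)$. By \eqref{eq:test}, this proves \eqref{eq:conv} with $\zeta/2$ in place of $\zeta$.

For general $n$, append fewer than $m$ uses whose outputs are ignored. The errors do not change, and for large $n$ the increase in length is absorbed by passing from $\zeta/2$ to $\zeta$.
\end{proof}

\subsection{The error exponents}

For achievability we use the following inequality from \cite{ANSV}. For positive operators $X_1,X_2$ and $\alpha\in(0,1)$, the projection $Q$ onto the support of the positive part of $X_1-X_2$ satisfies
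\begin{equation}\label{eq:aud}
\Tr\{(I-Q)X_1\}+\Tr\{QX_2\}\le\Tr\{X_1^\alpha X_2^{1-\alpha}\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\psi_{RA}$, $\alpha\in(0,1)$ and $e'>e$, and let $\rho=\N(\psi_{RA})$ and $\tau=\psi_R\otimes\sigma$. If these states are orthogonal, then $r^{\tp}(e)=\infty$. Otherwise, apply \eqref{eq:aud} to $\rho^{\otimes n}$ and $\lambda\tau^{\otimes n}$ with $\log\lambda=n\big(D_\alpha(\rho\|\tau)-e'/(1-\alpha)\big)$. This gives $a_n+\lambda b_n\le2^{-ne'}$, and hence
\[
r^{\tp}(e)\ge D_\alpha(\rho\|\tau)-\frac{\alpha}{1-\alpha}\,e'.
\]
Optimizing proves $r^{\tp}(e)\ge h(e)$. The next two inequalities in \eqref{eq:main} hold because the classes are nested, and the last one follows from $\wt D_\alpha\le D_\alpha$.

For the converse, we may assume that $r\equiv\wt h(e)+e$ is finite. Then $V^*\sigma V$ is invertible, because an input in its kernel would have an output orthogonal to $\sigma$. So $\sigma$ is $\mu$-regular for some $\mu\in(0,1)$. By definition,
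\begin{equation}\label{eq:rgamma}
\wt h(e)+e=\sup_{0<\gamma\le1}\Big\{\wt D_\alpha(\N\|\R_\sigma)-\frac{1-\gamma}{\gamma}\,e\Big\}.
\end{equation}
Thus $r\ge0$, and \eqref{eq:hyp} holds with $\sigma^{(\gamma)}=\sigma$. Consider adaptive strategies with $\liminf_n-\frac1n\log a_n>e$. For all small $\zeta>0$, the first term in \eqref{eq:conv} tends to zero, so $b_n\ge\frac14 2^{-n(r+\zeta)}$ for large $n$. Hence $r^{\ad}(e)\le r$.

Finally, let $\N$ be isometric. A pure input then gives a pure output $\rho=\pr v$, and
\[
\wt D_\alpha(\rho\|\tau)=-\frac1\gamma\log\langle v|\tau^\gamma|v\rangle .
\]
For $\gamma<1$ this equals $D_{1-\gamma}(\rho\|\tau)$, so $\wt D_\alpha(\rho\|\tau)-\frac{1-\gamma}\gamma e\le h(e)$. The same bound holds at $\gamma=1$ by letting $\gamma\nearrow1$ with the input fixed. Now \eqref{eq:rgamma} gives $\wt h(e)+e\le h(e)$, which closes the chain in \eqref{eq:main}.
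\end{proof}

\begin{proof}[Proof of \eqref{eq:chernoff}]
Applying \eqref{eq:aud} with $\alpha=1/2$ to tensor powers gives
\[
\xi^{\tp}\ge\tfrac12D_{1/2}(\N\|\R_\sigma)\ge\tfrac12\wt D_{1/2}(\N\|\R_\sigma).
\]
For the bound on $\xi^{\ad}$, assume that $\wt D_{1/2}(\N\|\R_\sigma)$ is finite, so that $\sigma$ is $\mu$-regular for some $\mu$. Take $\gamma=1$, $k=0$ and $m=n$ in \eqref{eq:three}. The vector $p^{-n}\varphi(1)$ shows that $x=y=n\log(q/p^2)$ is admissible at time $n$; its norm bound is the trace of its operator bound. By \eqref{eq:pq}, $\log(q/p^2)\le\wt D_{1/2}(\N\|\R_\sigma)+\delta$. Letting $\delta\to0$ in \eqref{eq:test} gives
\[
\sqrt{a_n}+\sqrt{b_n}\ge2^{-n\wt D_{1/2}(\N\|\R_\sigma)/2}
\]
for every adaptive strategy and every $n$, which proves the bound.
\end{proof}

\section{The advantage of adaptive strategies}\label{sec:example}

In this section, $\N$ and $\sigma$ are given by \eqref{eq:kraus}--\eqref{eq:sigma}. Define $\kappa,\lambda\in(0,1)$ by
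\begin{equation}
\frac1\kappa\equiv\frac1{us}+\frac1{(1-w)(1-s)},\qquad\frac1\lambda\equiv\frac1{(1-w)s}+\frac1{u(1-s)}.
\end{equation}
The adaptive strategy first tries to prepare a qubit that is in a superposition of $\ket0$ and $\ket1$ under $\N$, but is exactly $\ket0$ under $\R_\sigma$. Later rounds shrink the amplitude of $\ket0$ under $\N$, so that the two possible states of the qubit become almost orthogonal. If the preparation fails, the strategy starts again.

\begin{proposition}\label{prop:example}
For every $n$, some adaptive strategy has
\begin{equation}\label{eq:adbound}
a_n=0,\qquad b_n\le\frac4w\,\kappa^{n-2}.
\end{equation}
Every parallel strategy satisfies
\begin{equation}\label{eq:parbound}
1\le\sqrt{u^{-n}a_n}+\sqrt{\lambda^{-n}b_n}.
\end{equation}
\end{proposition}

\begin{proof}[Proof of \eqref{eq:adbound}]
Let $\omega_0\equiv\kappa/(us)$ and $\omega_1\equiv\kappa/((1-w)(1-s))$, so that $\omega_0+\omega_1=1$. With $R$ a qubit, put
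\[
\ket\psi_{RA}\equiv\sqrt{\omega_0}\ket{00}+\sqrt{\omega_1}\ket{11},\qquad f\equiv\|K_0\psi\|^2,\qquad\ket\Omega\equiv K_0\ket\psi/\sqrt f,
\]
and let $g\equiv\langle\Omega|\psi_R\otimes\sigma|\Omega\rangle$. Since $K_0\ket\psi=\sqrt{\omega_0u}\ket{00}+\sqrt{\omega_1}\ket1\ket\chi$,
\begin{equation}\label{eq:fg}
fg=\omega_0^2us+\omega_1^2(1-w)(1-s)=\kappa .
\end{equation}
Set $\delta\equiv\kappa/2$. We define the strategies recursively, with a control qubit $C$. To accept means to decide for $\N$, and after a decision the remaining uses are ignored. The strategy with no uses accepts. For $n\ge1$, proceed as follows.

\emph{First round.} Prepare $\sqrt{1-\delta}\ket{00}+\sqrt\delta\ket{11}$ on $CA$ and use the channel. Measure $CB$ projectively, with these outcomes:
\begin{itemize}
\item on the span of $\ket{00}$ and $\ket{12}$, map these vectors coherently to $\ket0_C$ and $\ket1_C$, and continue;
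\item on $\ket{11}$, discard everything and run the strategy with $n-1$ uses;
\item on $\ket{02}$, accept;
\item on the orthogonal complement, reject.
\end{itemize}

\emph{Rounds $2,\dots,n$.} Apply the isometry $\ket0_C\mapsto\ket0_C\ket\psi_{RA}$, $\ket1_C\mapsto\ket1_C\ket{11}_{RA}$ and use the channel. Measure $CRB$ projectively, with these outcomes:
\begin{itemize}
\item on the span of $\ket0\ket\Omega$ and $\ket1\ket1\ket\chi$, map these vectors coherently to $\ket0_C$ and $\ket1_C$, and continue;
\item on $\ket{002}$, which is orthogonal to that span, accept;
\item on the orthogonal complement, reject.
\end{itemize}

\emph{Final test.} If all $n$ rounds end in ``continue'', accept with the projection onto the line spanned by
\[
\ket{\theta_n}\equiv\sqrt{(1-\delta)uf^{n-1}}\,\ket0+\sqrt{\delta w}\,\ket1 .
\]

Suppose that the channel is $\N$. In every round, the Kraus operator $K_1$ leads to acceptance. In the first round, $K_0$ produces
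\[
\sqrt{(1-\delta)u}\,\ket{00}+\sqrt{\delta w}\,\ket{12}+\sqrt{\delta(1-w)}\,\ket{11},
\]
so the strategy either restarts or continues with the unnormalized vector $\ket{\theta_1}$. In each later round, $K_0$ leads to ``continue'', multiplies the amplitude of $\ket0_C$ by $\sqrt f$, and leaves that of $\ket1_C$ unchanged. The final test therefore receives $\ket{\theta_n}$ and accepts. By induction, $a_n=0$.

Suppose that the channel is $\R_\sigma$. Since $\sigma\ket2=0$, the ``accept'' outcomes within the rounds never occur. The first round restarts with probability $\delta(1-s)\le\delta$, and its ``continue'' outcome leaves the unnormalized state $(1-\delta)s\pr0$. Each later ``continue'' multiplies this state by $g$. The final test accepts $\ket0$ with probability at most $uf^{n-1}/(\delta w)$. By \eqref{eq:fg},
\[
b_n\le\frac{us\,(fg)^{n-1}}{\delta w}+\delta b_{n-1}\le\frac2w\,\kappa^{n-2}+\frac\kappa2\,b_{n-1}.
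\]
As $b_0=1$, induction gives $b_n\le4\kappa^{n-2}/w$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:parbound}]
We may take the input to be a pure state $\psi$ on $RA^n$. Let $K'\equiv\sqrt u\pr0+\sqrt{1-w}\pr1$, and put
\[
v\equiv K_0^{\otimes n}\psi,\qquad\varphi\equiv (K')^{\otimes n}\psi .
\]
Clearly $\pr v\le\N^{\otimes n}(\psi)$. Moreover, $K'=\sigma^{1/2}M$ with $M=\sigma^{-1/2}K'$, and
\[
c\equiv\Tr\{MM^*\}=\frac us+\frac{1-w}{1-s}=\frac{u(1-w)}{\lambda}.
\]
Lemma~\ref{lem:dom}, applied to $M^{\otimes n}$ with a trivial environment, gives $\pr\varphi\le c^n\psi_R\otimes\sigma^{\otimes n}$.

Let $H\equiv\diag(u,1-w)$. Then
\[
K_0^*K'=(K')^*K'=H\ge uI,\qquad K_0^*K_0=\diag(u,1)\le H/(1-w).
\]
With $P\equiv\langle\psi|H^{\otimes n}|\psi\rangle$, it follows that $\langle v|\varphi\rangle=\|\varphi\|^2=P\ge u^n$ and $\|v\|^2\le(1-w)^{-n}P$. For the test $Q$ of the strategy,
\[
P\le\|(I-Q)^{1/2}v\|\,\|\varphi\|+\|v\|\,\|Q^{1/2}\varphi\|\le\sqrt{Pa_n}+\sqrt{P(u/\lambda)^nb_n}.
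\]
Divide by $\sqrt{Pu^n}$ and use $P\ge u^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $e\ge\log(1/u)$. If the Type~I exponent exceeds $e$, the first term in \eqref{eq:parbound} tends to zero. This proves \eqref{eq:expar}. By \eqref{eq:adbound}, $r^{\ad}(e)\ge\log(1/\kappa)$.

To evaluate the converse bound, note that $\sigma K_1=0$. Hence $Y(\omega)$ has the single non-zero eigenvalue $\Tr\{X\omega^{1+\gamma}\}$, where
\[
X=K_0^*\sigma^\gamma K_0=\diag\big(us^\gamma,(1-w)(1-s)^\gamma\big).
\]
By \eqref{eq:env} and Lemma~\ref{lem:holder}, $\wt D_\alpha(\N\|\R_\sigma)=\log\Tr X^{-1/\gamma}$. In particular, $\wt D_{1/2}(\N\|\R_\sigma)=\log(1/\kappa)$, and
\[
\wt D_\alpha(\N\|\R_\sigma)-\frac e\gamma=\log\bigg[\frac1s\Big(\frac{2^{-e}}u\Big)^{1/\gamma}+\frac1{1-s}\Big(\frac{2^{-e}}{1-w}\Big)^{1/\gamma}\bigg].
\]
As $2^{-e}\le u\le1-w$, the right-hand side is largest at $\gamma=1$. So $\wt h(e)+e=\log(1/\kappa)$, and Theorem~\ref{thm:main} completes the proof of \eqref{eq:exad}.

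We turn to \eqref{eq:sup}. For a positive definite replacer state, all exponents in \eqref{eq:main} are finite, and both suprema are at most $e$ by Theorem~\ref{thm:main}. Conversely, fix $e>0$ and take $u=2^{-e}$. Then
\begin{equation}\label{eq:gap}
\log\frac\lambda\kappa\ge e-\log\Big(\frac1{1-w}+\frac s{u(1-s)}\Big),
\end{equation}
and the right-hand side tends to $e$ as $s,w\to0$.

It remains to replace $\sigma$ by the positive definite state $\sigma_\ep\equiv(1-\ep)\sigma+\ep\pr2$. Since $\sigma_\ep\ge(1-\ep)\sigma$, the new parallel exponent is at most $\log(1/\lambda)-\log(1-\ep)$. The adaptive strategy with $m$ uses still has zero Type~I error, and its Type~II error is now at most $4\kappa^{m-2}/w+m\ep$. Repeat it independently and accept only if every repetition accepts. The Type~I error remains zero, so the new adaptive exponent is at least
\[
-\frac1m\log\Big(\frac4w\kappa^{m-2}+m\ep\Big).
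\]
Letting $\ep\to0$ and then $m\to\infty$ shows that the first supremum in \eqref{eq:sup} is at least $\log(\lambda/\kappa)$. The second supremum is at least the first, so \eqref{eq:gap} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chernoff}]
We proved \eqref{eq:chernoff} in Section~\ref{sec:converse}. For the example, \eqref{eq:adbound} and $\wt D_{1/2}(\N\|\R_\sigma)=\log(1/\kappa)$ give $\xi^{\ad}=\log(1/\kappa)$. Since $\lambda\le u$, \eqref{eq:parbound} gives $a_n+b_n\ge\lambda^n/2$, so $\xi^{\pa}\le\log(1/\lambda)$. Setting $u=s=w<1/2$ yields \eqref{eq:exchernoff}, where strictness follows from the inequality of arithmetic and geometric means. The ratio of the two logarithms there tends to $2$ as $u\to0$, while $\xi^{\ad}/\xi^{\pa}\le2$ by \eqref{eq:chernoff}.
\end{proof}

\section{Composite alternatives and quantum-feedback-assisted communication}\label{sec:feedback}

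Proposition~\ref{prop:converse} allows the replacer state to change with the R\'enyi order. We can therefore optimize that state separately at each order.

\begin{proof}[Proof of Theorem~\ref{thm:feedback}]
We use the following result of Hayashi and Tomamichel \cite{HT}. For every state $\rho_{RB}$ and every $r>0$, there are tests for $\rho_{RB}^{\otimes n}$ whose Type~II error is at most $2^{-nr}$ against all states $\rho_R^{\otimes n}\otimes\sigma_{B^n}$, and whose Type~I exponent is
\[
\sup_{0<\alpha<1}\frac{1-\alpha}\alpha\Big(\inf_\sigma D_\alpha(\rho_{RB}\|\rho_R\otimes\sigma)-r\Big).
\]
If $0<r<h_*(e)$, this exponent exceeds $e$ for some $\rho_{RB}=\N(\psi_{RA})$. Always accepting shows that $r_*^{\tp}(e)\ge0$. Hence $r_*^{\tp}(e)\ge h_*(e)$. Also $\wt h_*\le h_*$, since $\wt D_\alpha\le D_\alpha$.

For the converse, fix $\ep\in(0,1)$. For each $\gamma$, choose a state $\sigma'$ attaining the infimum in \eqref{eq:radius} to within $\ep$, and put
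\[
\sigma^{(\gamma)}\equiv(1-\ep)\sigma'+\ep I/d_B .
\]
This state is $(\ep/d_B)$-regular. Operator monotonicity of the $\gamma$th power gives $(\sigma^{(\gamma)})^\gamma\ge(1-\ep)^\gamma(\sigma')^\gamma$. The operator $Y(\omega)$ is a positive linear function of $\sigma^\gamma$, so \eqref{eq:env} implies
\[
\wt D_\alpha(\N\|\R_{\sigma^{(\gamma)}})\le\wt I_\alpha(\N)+\ep-\log(1-\ep).
\]
Thus \eqref{eq:hyp} holds with $r=\wt h_*(e)+e+\ep-\log(1-\ep)$. Consider adaptive strategies with Type~I exponent larger than $e$. By Proposition~\ref{prop:converse}, for small $\zeta>0$ and large $n$, there is a product state $\sigma_1\otimes\dots\otimes\sigma_n$ against which
\begin{equation}\label{eq:blow}
b_n\ge\tfrac14\,2^{-n(r+\zeta)}.
\end{equation}
Letting $\zeta,\ep\to0$ proves \eqref{eq:composite}.

As in \cite[Section 5]{CMW}, a feedback-assisted code defines an adaptive strategy: simulate both parties with a uniformly random message, and accept if it is decoded correctly. The Type~I error is the average error probability of the code. If the channel uses are replaced by $\R_{\sigma_1},\dots,\R_{\sigma_n}$, nothing passes from the sender to the receiver. The receiver's state is then independent of the message, and $b_n=1/M_n$. So \eqref{eq:blow} gives \eqref{eq:feedback}.
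\end{proof}

\section{Conclusion}

Against a replacer channel, the supremum of the adaptive gain in the Type~II exponent equals the required Type~I exponent. The absence of a gain in the Stein's lemma of \cite{CMW} corresponds to the endpoint $e=0$. In symmetric testing, the supremum of the ratio between the adaptive and parallel exponents is two.

We have not determined $r^{\ad}(e)$ for each individual channel. The upper bound $\wt h(e)+e$ is exact for isometric channels and in the setting of \eqref{eq:exad}, but for classical channels the exponent is the lower bound $h(e)$ \cite{H09}. A formula covering both cases remains to be found. Our block argument also uses the causal order of the channel uses, and we do not know whether Theorem~\ref{thm:main} holds for the general testers of \cite{ZW}.

\appendix
\section{Proofs of the auxiliary lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:holder}]
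For the first part, let $x_i>0$ be the diagonal entries of $X$ in an eigenbasis of $\eta$. Since $\gamma\alpha=1-\alpha$, the inequalities of Jensen and H\"older give
\[
\Tr X^\alpha\le\sum_ix_i^\alpha=\sum_i(x_i\eta_i^{-\gamma})^\alpha\eta_i^{1-\alpha}\le\big(\Tr\{X\eta^{-\gamma}\}\big)^\alpha .
\]
By strict concavity, the first step is an equality exactly when $X$ is diagonal in this basis. The last is an equality exactly when $\eta_i\propto x_i^\alpha$. The inequality extends to $X\ge0$ by continuity.

For the second part, use an eigenbasis of $\omega$ instead. Then
\[
1=\sum_i(x_i\omega_i^{1+\gamma})^\alpha(x_i^{-1/\gamma})^{1-\alpha}\le\big(\Tr\{X\omega^{1+\gamma}\}\big)^\alpha\Big(\sum_ix_i^{-1/\gamma}\Big)^{1-\alpha},
\]
with equality exactly when $\omega_i\propto x_i^{-1/\gamma}$. By strict convexity, $\sum_ix_i^{-1/\gamma}\le\Tr X^{-1/\gamma}$, with equality exactly when $X$ is diagonal.
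\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
The vector $M\ket\Gamma$ has marginal $\Tr_B\{MM^*\}$ on $E$. Its complementary marginal is the Choi operator of $Z\mapsto\Tr_E\{MZM^*\}$. The two marginals have the same non-zero eigenvalues, so this Choi operator is at most $cI$. Hence the map $Z\mapsto c\Tr\{Z\}I_B-\Tr_E\{MZM^*\}$ is completely positive. Apply it to the $A$ system of $Z_{RA}$ and conjugate by $\sigma^{1/2}$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ANSV} K.~M.~R. Audenaert, M. Nussbaum, A. Szko\l a, F. Verstraete, Asymptotic error rates in quantum hypothesis testing, Commun. Math. Phys. 279 (2008), 251--283.
\bibitem{Beigi} S. Beigi, Sandwiched R\'enyi divergence satisfies data processing inequality, J. Math. Phys. 54 (2013), 122202.
\bibitem{Bla} D. Blackwell, An analog of the minimax theorem for vector payoffs, Pacific J. Math. 6 (1956), 1--8.
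\bibitem{CB} H.-C. Cheng, M. Berta, Superadditivity for entanglement-assisted communication, arXiv:2607.15151.
\bibitem{CMW} T. Cooney, M. Mosonyi, M.~M. Wilde, Strong converse exponents for a quantum channel discrimination problem and quantum-feedback-assisted communication, Commun. Math. Phys. 344 (2016), 797--829; arXiv:1408.3373.
\bibitem{DL} N. Datta, F. Leditzky, A limit of the quantum R\'enyi divergence, J. Phys. A 47 (2014), 045304.
\bibitem{FFRS} K. Fang, O. Fawzi, R. Renner, D. Sutter, Chain rule for the quantum relative entropy, Phys. Rev. Lett. 124 (2020), 100501.
\bibitem{FF} H. Fawzi, O. Fawzi, Defining quantum divergences via convex optimization, Quantum 5 (2021), 387.
\bibitem{GJL} M. Gao, Z. Ji, C. Liu, Quantum channel Stein's lemma with an exponential strong converse, arXiv:2609.27196.
\bibitem{HHLW} A.~W. Harrow, A. Hassidim, D.~W. Leung, J. Watrous, Adaptive versus nonadaptive strategies for quantum channel discrimination, Phys. Rev. A 81 (2010), 032339.
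\bibitem{H07} M. Hayashi, Error exponent in asymmetric quantum hypothesis testing and its application to classical-quantum channel coding, Phys. Rev. A 76 (2007), 062301.
\bibitem{H09} M. Hayashi, Discrimination of two channels by adaptive methods and its application to quantum system, IEEE Trans. Inf. Theory 55 (2009), 3807--3820.
\bibitem{HT} M. Hayashi, M. Tomamichel, Correlation detection and an operational interpretation of the R\'enyi mutual information, J. Math. Phys. 57 (2016), 102201.
\bibitem{HP} F. Hiai, D. Petz, The proper formula for relative entropy and its asymptotics in quantum probability, Commun. Math. Phys. 143 (1991), 99--114.
\bibitem{KW} V. Katariya, M.~M. Wilde, Geometric distinguishability measures limit quantum channel estimation and discrimination, arXiv:2004.10708.
\bibitem{LX} K. Li, Q. Xu, Completely bounded quasi-norms, their multiplicativity, and new additivity results of quantum channels, arXiv:2603.16722.
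\bibitem{MDSFT} M. M\"uller-Lennert, F. Dupuis, O. Szehr, S. Fehr, M. Tomamichel, On quantum R\'enyi entropies: a new generalization and some properties, J. Math. Phys. 54 (2013), 122203.
\bibitem{N06} H. Nagaoka, The converse part of the theorem for quantum Hoeffding bound, arXiv:quant-ph/0611289.
\bibitem{Nak} B. Nakibo\u glu, The sphere packing bound for DSPCs with feedback \`a la Augustin, arXiv:1806.11531.
\bibitem{ON} T. Ogawa, H. Nagaoka, Strong converse and Stein's lemma in quantum hypothesis testing, IEEE Trans. Inf. Theory 46 (2000), 2428--2433.
\bibitem{P86} D. Petz, Quasi-entropies for finite quantum systems, Rep. Math. Phys. 23 (1986), 57--65.
\bibitem{SHW} F. Salek, M. Hayashi, A. Winter, Usefulness of adaptive strategies in asymptotic quantum channel discrimination, Phys. Rev. A 105 (2022), 022419.
\bibitem{SS} L. Schmitt, D. Sutter, The regularized channel R\'enyi divergence is continuous, arXiv:2609.29885.
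\bibitem{SB} S. Singh, B. Bergh, Discriminating idempotent quantum channels, arXiv:2603.28582.
\bibitem{VN} R. Vence-Nogueira, Doubly exponential quantum channel discrimination with one qubit of memory, arXiv:2612.49008.
\bibitem{WY} J. Wang, Y. Yang, Continuity of regularized channel R\'enyi divergences, arXiv:2609.28635.
\bibitem{WBHK} M.~M. Wilde, M. Berta, C. Hirche, E. Kaur, Amortized channel divergence for asymptotic quantum channel discrimination, arXiv:1808.01498.
\bibitem{WWY} M.~M. Wilde, A. Winter, D. Yang, Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched R\'enyi relative entropy, Commun. Math. Phys. 331 (2014), 593--622.
\bibitem{YZ} N. Yu, L. Zhou, When is the Chernoff exponent for quantum operations finite?, IEEE Trans. Inf. Theory 67 (2021), 4517; arXiv:1705.01642.
\bibitem{ZW} C. Zhu, X. Wang, Quantum channel Stein theorem beyond definite causal order, arXiv:2609.30268.
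\end{thebibliography}

\end{document}
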